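# Cost-blind vs. cost-sensitive uplift modeling: a minimax analysis

Claude

*Autonomous unpublished manuscript*

## Abstract

The profit of a targeting campaign separates into two outcome probabilities and a cost-benefit matrix, so a model can be trained without the costs and priced afterward. Verhelst et al. (2023) build their measure of profit on this separation and leave open what cost-sensitive training would add. We answer this question in the worst-case sense. We assume binary outcomes, a randomized experiment of size $N$ with a fixed treated proportion, a known feature distribution, and bounded matrices that are constant on each of $W$ customer types. Regret is measured against the best of $M$ candidate rankings, in the worst case over candidates and populations.

We prove a lower bound for every learner in terms of the mutual information between the features and the outcomes. One randomized cost-blind model meets this bound within $O(\sqrt{W/N}\log N)$, whatever $M$ is, for all matrices, treatment rates and information levels. An example shows that the term $\sqrt{W/N}$ is necessary. Finally, for one type and half of the population targeted, in a weak-signal limit with exponentially many candidates, we compute the regret of the best evaluation measure based on confusion counts. It can approach twice the optimal regret and never exceeds it.

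**Keywords:** Uplift modeling, Profit measure, Cost sensitivity, Mutual information, Minimax regret

## 1 Introduction

Uplift models are used to decide who should receive a costly action, such as a retention offer. The profit of calling a customer depends on the probabilities of churn with and without the call. It also depends on a cost-benefit matrix, which records the value of the customer and the cost of the offer. The probabilities must be learned from an experiment, whereas the matrix is set by the business and may change after training.

This suggests two approaches. The *cost-blind* approach forecasts the two probabilities once and inserts them into the profit formula of each campaign. The *cost-sensitive* approach trains a model for the matrix at hand.

Verhelst et al. (2023) define a measure of profit with individual matrices and prove that the uplift curve estimates it under a unitary value assumption. Their simulations indicate that the relative performance of uplift and predictive models depends on the matrix, the outcome distribution, the estimator variance and the mutual information between features and outcomes. They restrict their study to model evaluation and leave cost-sensitive training for future work.

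Existing theory does not settle the comparison. Both policy learning (Kitagawa and Tetenov, 2018) and cost-blind prediction (Okoroafor et al., 2025; Noarov and Roth, 2026) have guarantees of order $\sqrt{\log M/N}$, up to constant or logarithmic factors. Such bounds allow the difference between the two approaches to be as large as the regret itself. To bound the difference, we determine the leading term of the regret exactly.

Our contributions, under the assumptions of Section 2, are the following:

- A lower bound on the worst-case regret of all learners, including those that know the matrices and the mutual information (Section 3).
- A single cost-blind model that meets this bound up to a term independent of $M$ (Section 4.1).
- An example showing that the dependence of this term on the number of types is optimal up to a logarithm (Section 4.2).
- The exact loss from selecting a candidate by its confusion counts, for one type and treatment rate $1/2$ in a weak-signal limit (Section 4.3).

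Section 5 discusses limitations, Section 6 reviews related work and Section 7 concludes. The longer proofs are in the appendices.

## 2 Background

### 2.1 Notation

| Notation | Definition |
|---|---|
| $x$ | Features, with known distribution |
| $w=w(x)\in\{1,\dots,W\}$ | Customer type, with distribution $\omega$ |
| $\mathbf y=(y_0,y_1)\in\{0,1\}^2$ | Potential outcomes |
| $S_t(x)$, $S_t$ | $P(y_t=1\mid x)$, $P(y_t=1)$ |
| $p_1=p$, $p_0=1-p$ | Treatment and control probabilities in the experiment, $0<p<1$ |
| $q$ | $p(1-p)$ |
| $\rho\in(0,1)$ | Treatment rate of the campaign |

A *population* is a conditional distribution of $\mathbf y$ given $x$. The training set consists of $N\ge4$ independent copies of $(x,t,y_t)$, where $t$ is independent of $(x,\mathbf y)$. Logarithms are natural, and $\mathrm{kl}$ is the Kullback–Leibler divergence between Bernoulli distributions. Except in Appendix D, $C$ is an absolute constant whose value may change between occurrences.

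### 2.2 Measure of profit

Let $\mathrm{CB}_{yt}(w)\in[-1,1]$ be the value of outcome $y$ under action $t$ for type $w$. For $s\in[0,1]^2$, let

$$\pi(w,s)=\mathrm{CB}_{01}(w)(1-s_1)+\mathrm{CB}_{11}(w)s_1-\mathrm{CB}_{00}(w)(1-s_0)-\mathrm{CB}_{10}(w)s_0 .$$

We write $\pi$ for the random variable $\pi(w,\mathbf y)$, so that $|\pi|\le2$. A campaign that targets $x$ with probability $a(x)$ has causal profit

$$\Pi(a)=\mathbb E[a(x)\pi],$$

as in Theorem 1 of Verhelst et al. (2023).

### 2.3 Cost-sensitive and cost-blind approaches

A *candidate family* consists of a feature distribution, a type function and $M$ rankings $u_1,\dots,u_M$. Each $u_j(x)$ is a percentile, uniform on $[0,1]$. At rate $\rho$, candidate $j$ targets according to $a_j^\rho(x)=\mathbb I[u_j(x)\le\rho]$.

A learner knows the family and $p$. For each training set it returns a function $\hat a$ with values in $[0,1]$ and $\mathbb E_x[\hat a(x)]=\rho$, which need not be a candidate. Its *regret* is

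$$\max_j\Pi(a_j^\rho)-\mathbb E[\Pi(\hat a)].$$

**Definition 1.** Fix $p,\omega,\mathrm{CB},\rho,S_0,S_1$ and information levels $I_0,I_1\ge0$. The *cost-sensitive minimax regret* is

$$\mathcal R_{N,M}=\sup_{\text{family}}\ \inf_{\text{learner}}\ \sup_{\text{population}}\ \text{regret}.$$

Families have type distribution $\omega$. Populations satisfy $P(y_t=1)=S_t$ and $I(x;y_t)\le I_t$ for $t=0,1$. The learner may depend on all these parameters.

**Definition 2.** A *cost-blind learner* uses only the family, $p$ and the training set to produce a forecast $s(x)\in[0,1]^2$. The forecast may be randomized independently for each individual. Once $\mathrm{CB}$ and $\rho$ are revealed, the campaign targets the proportion $\rho$ with the largest $\pi(w,s(x))$, breaking ties uniformly at random.

## 3 Limit on the profit of any learner

The minimax regret is governed by a problem about a single individual. Consider a distribution $Q$ of $(z,a,\mathbf y)$, where $a\in\{0,1\}$ and $z$ takes finitely many values and determines a type $w\sim\omega$. Intuitively, $z$ is what the learner knows about the individual, and $a$ is the decision of the best candidate. Define

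$$G(Q)=\mathbb E[a\pi]-\max_b\mathbb E[b(z)\pi],\qquad J(Q)=\sum_tp_t\,I(a;y_t\mid z).$$

The maximum is over functions $b$ with values in $[0,1]$ and $\mathbb E[b(z)]=\mathbb E[a]$. Thus $G$ is the advantage of the candidate, and $J$ is the evidence that one training individual provides about it.

**Definition 3.** The *hidden profit* at rate $R\ge0$ is

$$\Delta(R)=\sup\big\{G(Q):\ \mathbb E[a]=\rho,\ \ \mathbb E[y_t]=S_t,\ \ I(z,a;y_t)\le I_t\ \ (t=0,1),\ \ J(Q)\le R\big\}.$$

Identifying one candidate among $M$ requires $\log M$ nats. An advantage that provides less than $\log M/N$ nats per individual can therefore remain hidden.

**Theorem 1.** *For all $N\ge4$, $M\ge1$ and all parameters in Definition 1,*

$$\mathcal R_{N,M}\ \ge\ \Delta\!\left(\frac{\log M}N\right)-\frac{C\log N}{\sqrt{qN}} .$$

The proof is in Appendix B.

## 4 Cost-blind vs. cost-sensitive approach

### 4.1 Few customer types

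**Theorem 2.** *Fix $N\ge4$, $p$ and a family with $M$ candidates and $W$ types. There is one cost-blind learner such that, for every population, every $\rho$ and all matrices $\mathrm{CB}(1),\dots,\mathrm{CB}(W)$ with entries in $[-1,1]$,*

$$\text{regret}\ \le\ \Delta\!\left(\frac{\log M}N\right)+C\log N\sqrt{\frac W{qN}} .$$

*Here $\Delta$ is evaluated at the population's own $S_t$ and $I_t=I(x;y_t)$.*

The proof is in Appendix C. Together, Theorems 1 and 2 give

$$\left|\mathcal R_{N,M}-\Delta\!\left(\frac{\log M}N\right)\right|\le C\log N\sqrt{\frac W{qN}},\tag{1}$$

$$\text{cost-blind regret}\ \le\ \mathcal R_{N,M}+C\log N\sqrt{\frac W{qN}} .\tag{2}$$

The last term of (2) does not contain $M$. It bounds the worst-case value of knowing, during training, the matrices, the treatment rate, the outcome rates and the mutual information.

For example, take one type, $\rho=1/2$, a nonconstant $\pi$, and fixed $p$, $S_t\in(0,1)$ and $I_t>0$. Results 1 and 2 in the appendices show that $\Delta(R)$ is of order $\min\{1,\sqrt R\}$. The cost-blind learner is then minimax with the exact leading constant whenever $\log M/\log^2N\to\infty$.

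### 4.2 Many customer types

**Theorem 3.** *For all $W\ge2$, $N$ and $p$, there is a family with two candidates and $W$ types with the following property. Every cost-blind learner has regret at least*

$$\frac1{640}\min\left\{1,\sqrt{\frac W{qN}}\right\}$$

*at $\rho=1/2$, for some population and some matrices. In contrast, $\mathcal R_{N,2}\le1/\sqrt{qN}$ for all parameters.*

*Proof.* The sample mean of $(a_1^\rho-a_2^\rho)(2t-1)\mathrm{CB}_{y_t,t}(w)/p_t$ is unbiased for $\Pi(a_1^\rho)-\Pi(a_2^\rho)$, with variance at most $1/(qN)$. Choosing by its sign gives a regret no larger than its mean absolute error. This proves the last claim.

For the first claim, let $x=(w,u)$ with $u$ uniform and independent of $w$. Type $W$ has mass $1/2$, and every other type has mass $\omega_w=1/(2W-2)\le1/W$. The candidates are $u$ and $1-u$. Let $\sigma=1$ if $u\le1/2$ and $\sigma=-1$ otherwise.

Draw independent fair signs $\zeta,\zeta_1,\dots,\zeta_{W-1}$, and set $\varepsilon=\frac1{20}\min\{1,\sqrt{W/(qN)}\}$. The outcome probability is $1/2$ in the larger arm of the experiment. In the other arm, choose it so that

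$$S_0(x)-S_1(x)=\varepsilon\zeta_w\sigma\ \text{ for }w<W,\qquad S_0(x)=S_1(x)\ \text{ for }w=W.$$

Let $\mathrm{CB}(w)=V_w\begin{bmatrix}1&1\\0&0\end{bmatrix}$, with $V_w=\mathbb I[\zeta_w=\zeta]$ for $w<W$ and $V_W=0$. Then $\mathbb E[\pi\mid x]=\varepsilon V_w\zeta\sigma$. Averaged over the signs, the better candidate earns $\varepsilon/8$.

The cost-blind score $V_w(s_0-s_1)$ vanishes on at least half of the population. The campaign therefore targets all positive scores, no negative score, and some fraction $\vartheta\in[0,1]$ of the zero scores. Let

$$g_w=\mathbb E\big[\sigma\,(\mathbb I[s_0>s_1]+\tfrac12\mathbb I[s_0=s_1])\mid w\big]\in[-\tfrac12,\tfrac12],$$

which depends only on the trained model. Replacing $1/2$ by $\vartheta$ changes this expectation by at most $1/4$. Since $V_w\zeta=(\zeta+\zeta_w)/2$,

$$\Pi(\hat a)\le\varepsilon\sum_{w<W}\omega_w\left(\frac{\zeta+\zeta_w}2\,g_w+\frac{V_w}4\right).$$

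The sign $\zeta$ is independent of the training set, so $\mathbb E[\zeta g_w]=0$. Flipping $\zeta_w$ changes the distribution of the training set by a divergence of at most

$$N\omega_w\min(p_0,p_1)\,\mathrm{kl}(\tfrac12+\varepsilon,\tfrac12-\varepsilon)\le\frac{2qN}W\cdot\frac{64\varepsilon^2}3\le\frac18 .$$

By Pinsker's inequality, the total variation distance is at most $1/4$, so $\mathbb E[\zeta_wg_w]\le1/8$. The average profit of the learner is thus at most $\varepsilon/32+\varepsilon/16$. Its average regret is at least $\varepsilon/32$. ∎

When $W\ge qN$, as with fully individual matrices, the worst-case cost-blind regret does not vanish. This holds even though there are only two candidates.

### 4.3 Selection with an evaluation measure

A common cost-sensitive procedure evaluates every candidate and keeps the best one. We call *evaluation measure* any real function of the eight confusion counts

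$$\#\{i:\ a(x^{(i)})=a,\ t^{(i)}=t,\ y^{(i)}=y\},\qquad a,t,y\in\{0,1\}.$$

The function may depend on all parameters of Definition 1. For one type, this includes the uplift curve and the empirical profit curve, evaluated at the population threshold.

The candidate with the largest value is selected, with ties broken uniformly at random. Let $\mathcal E_{N,M}$ be the infimum, over evaluation measures, of the worst-case regret over families and populations.

Take $W=1$ and $S_t\in(0,1)$. Write

$$\pi=\text{constant}+2\sum_tg_t\xi_t,\qquad \xi_t=\pm\frac{y_t-S_t}{\sqrt{S_t(1-S_t)}},$$

with signs chosen so that $g_t\ge0$. For $\kappa_0,\kappa_1\ge0$ and $v\in[0,1]$, define

$$F(v)=\max\big\{g_0d_0+g_1d_1:\ 0\le d_t\le(1+v)\kappa_t,\ \ p_0d_0^2+p_1d_1^2\le1-v^2\big\}.$$

**Theorem 4.** *Let $W=1$ and $\rho=1/2$, and fix $p$, $\mathrm{CB}$, $S_t\in(0,1)$ and $\kappa_t$. Put $R=\varepsilon^2/2$, $I_t=\kappa_t^2R$ and $M=\lfloor e^{NR}\rfloor$. As $N\to\infty$ (in either the upper or the lower limit) and then $\varepsilon\to0$,*

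$$\frac{\mathcal R_{N,M}}\varepsilon\to F(0),\qquad\frac{\mathcal E_{N,M}}\varepsilon\to\max_{0\le v\le1}F(v).$$

*For suitable weights $\lambda_t\in[0,g_t]$, the second limit is attained by the sample mean of*

$$(2a(x)-1)\,\lambda_t\xi_t/p_t.\tag{3}$$

The proof is in Appendix D. Halving a feasible point for $F(v)$ gives a feasible point for $F(0)$, so the ratio of the two limits is at most two. If $\sum_tg_t\kappa_t>0$ and both $\kappa_t$ tend to zero, the ratio tends to two. Indeed, for every fixed $v<1$ we eventually have $F(v)=(1+v)\sum_tg_t\kappa_t$.

The measure (3) is an empirical profit for a modified matrix, in which $\lambda_t$ replaces $g_t$. An optimal measure thus has the form of a profit, but it need not use the true matrix.

**Example.** Let $p=0.04$, as in the first simulation of Verhelst et al. (2023), with $g_0=g_1=g$, $\kappa_0=2$ and $\kappa_1=1$. Then

$$F(v)=g\left(1+v+\sqrt{\frac{1-v^2-0.04(1+v)^2}{0.96}}\right)$$

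wherever the radicand is nonnegative. This gives $F(0)=2g$ and $\max F\approx2.35g$. In the limit of Theorem 4, every evaluation measure has a worst-case regret at least 17% above that of the cost-blind learner.

## 5 Discussion and limitations

In the worst case, the value of cost-sensitive training is controlled by the number of types on which the matrix may vary. A larger set of candidates increases the regret of both approaches, but the bound on their difference stays the same. The mutual information determines how much profit can be hidden, yet the optimal learner does not need to estimate it.

Our results have four limitations. First, the benchmark is the hardest family of $M$ candidates, and cost-sensitive training may gain more on a particular family. Second, the learner of Theorem 2 is randomized and maintains $MN^{O(W)}$ weights, so it is not intended as a practical algorithm. Third, the feature distribution is known, which allows the treatment rate to be met exactly. Finally, Theorem 4 covers only measures based on the counts of one candidate at a time, in the stated limit.

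## 6 Related work

### 6.1 On limits for learning a targeting rule

Kitagawa and Tetenov (2018) and Athey and Wager (2021) determine regret rates for policy learning up to constants. Exact constants are known when each cell of the feature space is a separate decision. See Kontorovich and Pinelis (2019) for classification and Koch et al. (2026) for a Gaussian model of weak treatment effects.

Hafez-Kolahi et al. (2023) bound minimax excess risk by conditional mutual information. Equation (1) is a two-sided formula that also includes a treatment rate and constraints on the information in the features.

Our lower bound uses Shannon's random coding with a converse for list decoding. Random candidates also underlie the sharp lower bounds for prediction with expert advice of Cesa-Bianchi et al. (1997) and Vovk (1998). The upper bound in Theorem 4 uses a selection bias argument in the manner of Russo and Zou (2016).

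### 6.2 On cost-blind vs. cost-sensitive approaches

Vanderschueren et al. (2022) compare the two approaches empirically in classification. Cameron et al. (2022) prove separations between two-stage and end-to-end learning in stochastic optimization.

A forecast that serves many objectives is an *omnipredictor* (Gopalan et al., 2022). Kim and Perdomo (2023) learn omnipredictors from randomized experiments with feature-dependent losses, which is the setting closest to ours. Hu et al. (2023) allow constraints. Okoroafor et al. (2025) obtain sample sizes optimal up to logarithmic factors, and Noarov and Roth (2026) do so with deterministic forecasts. The existence of good cost-blind models is therefore known. Theorem 2 adds that the exact cost-sensitive minimax regret is attained, with an excess independent of $M$.

Its proof borrows defensive forecasting (Vovk et al., 2005), Hart's minimax proof of calibration (see Foster and Vohra, 1998), and the averaging of online forecasts (Gupta et al., 2022). Choosing one bet against a convex set of alternatives follows Grünwald et al. (2024).

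## 7 Conclusion

We determined the worst-case regret of uplift modeling against $M$ rankings, for the measure of profit of Verhelst et al. (2023), up to $O(\log N\sqrt{W/(qN)})$. A cost-blind model attains it to the same accuracy, and the dependence on $W$ cannot be removed for such models. It remains open whether the factor $\log N$ is necessary, and whether an efficient learner can attain the same leading term.

## Appendix A. Properties of the hidden profit

We use standard facts about entropy and divergence (Cover and Thomas, 2006). We also use the minimax theorem: a continuous convex-concave function on a product of compact convex Euclidean sets has a saddle point.

Throughout the appendices, $\ell=\log N\ge1$ and $\psi(u)=u\log u-u+1\ge0$. Note that $\psi(1)=\psi'(1)=0$ and $\psi''(u)=1/u$.

The slopes of $\pi(w,\cdot)$ are at most $2$ in absolute value, and $1/p_0+1/p_1=1/q$. For random $s,s'\in[0,1]^2$, the inequalities of Pinsker, Jensen and Cauchy–Schwarz therefore give

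$$\mathbb E|\pi(w,s)-\pi(w,s')|\le\sqrt{\frac2q\sum_tp_t\,\mathbb E\,\mathrm{kl}(s_t,s_t')}.\tag{4}$$

**Result 1.**

1. *$0\le\Delta(R)\le\sqrt{2R/q}$.*
2. *If $R\le R'$, then $0\le\Delta(R')-\Delta(R)\le3(\sqrt{R'}-\sqrt R)/\sqrt q$.*
3. *Suppose that $Q$ satisfies $|\mathbb E[a]-\rho|\le\delta$, $|\mathbb E[y_t]-S_t|\le\delta$ and $I(z,a;y_t)\le I_t+\delta$ for $t=0,1$. Then $G(Q)\le\Delta(J(Q))+C\sqrt\delta$.*

*Proof.* (1) Take $z=w$, outcomes independent of $(z,a)$, and $a$ drawn from the best rule $b(w)$. This gives $G=J=0$. For the upper bound, choosing $b(z)=\mathbb E[a\mid z]$ gives

$$G(Q)\le\mathbb E\big[a\,(\mathbb E[\pi\mid z,a]-\mathbb E[\pi\mid z])\big],$$

and (4) applies.

(2) Let $Q$ be feasible for $R'>0$, with maximizer $b$. With probability $1-R/R'$, replace $a$ by a fresh Bernoulli variable of mean $b(z)$. This multiplies $G$ by $R/R'$. By convexity of mutual information in the channel, it multiplies each $I(a;y_t\mid z)$ by at most $R/R'$. The new distribution is thus feasible for $R$, and

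$$\Delta(R')-\Delta(R)\le(1-R/R')\sqrt{2R'/q}\le3(\sqrt{R'}-\sqrt R)/\sqrt q.$$

(3) We may assume $\delta\le1$. Using independent coins, flip each of $a,y_0,y_1$ in one direction so that its mean becomes correct. Each variable changes with probability at most $\delta$, and no mutual information in Definition 3 increases. The maximum in $G$ is $2$-Lipschitz in the treatment rate, so $G$ changes by $O(\delta)$.

If now $i=I(z,a;y_t)>I_t$, replace $y_t$ with probability $\gamma=1-I_t/i$ by an independent Bernoulli variable of mean $S_t$. By convexity, the information falls to at most $I_t$, and $J$ does not increase. The conditional mean of $y_t$ given $(z,a)$ moves on average by at most

$$\gamma\sqrt{i/2}\le\sqrt{\gamma i/2}\le\sqrt{\delta/2}.$$

Hence $G$ changes by $O(\sqrt\delta)$, and the resulting distribution is feasible. ∎

## Appendix B. Proof of the lower bound

*Proof of Theorem 1.* Let $m=\sqrt{\log M}$. We have $\mathcal R_{N,M}\ge0$, by taking outcomes independent of $x$ and a candidate that ranks the types optimally. If $m\le9\ell$, the claim follows from Result 1(1).

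Otherwise, let $R'=(m-9\ell)^2/N$ and let $Q$ be feasible for $\Delta(R')$. By Result 1(2), it suffices to show that $\mathcal R_{N,M}\ge G(Q)-6/\sqrt N$.

**The family.** Draw $z$ from $Q$, and then draw $a_1,\dots,a_M$ independently from $Q(a\mid z)$. Let $u_j$ be uniform on $[0,\rho]$ if $a_j=1$ and on $(\rho,1]$ otherwise. Set $x=(z,u_1,\dots,u_M)$.

In population $P_j$, the outcomes follow $Q(\mathbf y\mid z,a=a_j)$. This population satisfies the constraints of Definition 1. In the reference population $P_0$, they follow $Q(\mathbf y\mid z)$.

**The likelihood ratio.** For one observation, the ratio of $P_j$ to $P_0$ is $L=Q(y_t\mid z,a_j)/Q(y_t\mid z)$. It satisfies $\mathbb E_0L=1$ and $\mathbb E_0\psi(L)=J(Q)\le R'$.

Let $\eta=1/m$ and $\varphi(u)=u^{1+\eta}-1-(1+\eta)(u-1)$. Comparing second derivatives gives

$$\varphi(u)\le\eta(1+\eta)N^{2\eta}\psi(u)\quad\text{for }0\le u\le N^2.$$

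For $u>N^2$ we use $\varphi(u)\le u^{1+\eta}$. Since $L\le1/Q(y_t\mid z)$ and $\eta\le1/2$,

$$\mathbb E_0[L^{1+\eta};L>N^2]=\mathbb E_j[L^\eta;L>N^2]\le2(N^{-2})^{1-\eta}\le2/N.$$

Let $\Lambda_j$ be the likelihood ratio of the whole training set. Then $\mathbb E_j\Lambda_j^\eta=(1+\mathbb E_0\varphi(L))^N$. Moreover, because $e^{-u}\le1-u/3$ on $[0,2]$,

$$(1+\eta)N^{2\eta}NR'\le m^2e^{-15\ell/m}\le m^2-5m\ell .$$

Markov's inequality now gives

$$P_j(\Lambda_j>M/N^2)\le\exp(-5\ell+2\ell/m+2)\le1/N.\tag{5}$$

**The regret.** Let $e_j(x)=\mathbb E_Q[\pi\mid z,a=a_j]-\mathbb E_Q[\pi\mid z]$. Given $z$, these functions are independent and centered. They are therefore orthogonal in $L^2$, and their norms are at most $2$.

For any output $\hat a$, Bessel's inequality gives $\sum_j\langle\hat a,e_j\rangle^2\le4$. Hence the list $\mathcal L=\{j:\langle\hat a,e_j\rangle>2/\sqrt N\}$ has at most $N$ elements. By (5),

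$$\frac1M\sum_jP_j(j\in\mathcal L)\le\frac1N+\frac{\mathbb E_0|\mathcal L|}{N^2}\le\frac2N .$$

Under $P_j$, candidate $j$ earns $\mathbb E_Q[a\pi]$, while

$$\Pi(\hat a)\le\max_b\mathbb E_Q[b(z)\pi]+\langle\hat a,e_j\rangle.$$

Since $\langle\hat a,e_j\rangle\le2$, the regret averaged over $j$ is at least $G(Q)-2/\sqrt N-4/N$. ∎

## Appendix C. Proof of the upper bound

The learner issues forecasts against which a finite set of bettors cannot gain much. We first define the possible bets, then select a small number of them, and finally construct the forecasts.

### C.1 Revisions of a forecast

Let $\Gamma=\{1,\dots,N\}/(N+1)$ and $z=(w,s)$ with $s\in\Gamma^2$. For $r\in[0,1]$, write $r[1]=r$ and $r[0]=1-r$.

A *revision* is a function $f(z,a)$ with values in $[N^{-3},1-N^{-3}]^2$. Its *payoff* is

$$L_f=\frac{f_t(z,a)[y_t]}{s_t[y_t]}.$$

Let $\mathcal F_1$ be the set of all revisions, and let $\mathcal F_0$ be the set of those that ignore $a$. For $k=0,1$, define

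$$m_0=0,\qquad m_1=\sqrt{\log(MN)},\qquad\eta_k=\frac1{2\ell+m_k/\sqrt W},\qquad\phi_k(u)=\frac{1-u^{-\eta_k}}{\eta_k}.$$

For a distribution $Q$ of $(z,a,\mathbf y)$, with $t$ drawn independently as in the experiment, let $\Psi_k(Q,f)=\mathbb E\,\phi_k(L_f)$. This function is continuous, linear in $Q$ and concave in $f$. Finally, let

$$K_1(Q)=\sum_tp_t\,\mathbb E\,\mathrm{kl}\big(Q(y_t=1\mid z,a),s_t\big),$$

and define $K_0$ in the same way with conditioning on $z$ only. The chain rule gives $K_1=J+K_0$.

**Lemma 1.** *For $k=0,1$,*

$$\max_{f\in\mathcal F_k}\Psi_k(Q,f)\ge(1-\eta_k)(N+1)^{-\eta_k}K_k(Q)-2/N.$$

*Proof.* Drop the index $k$. Let $f^*$ be the conditional probabilities in the definition of $K$, and let $L^*\le N+1$ be their payoff.

The function $u\phi(u)-u+1$ vanishes with its derivative at $u=1$, and has second derivative $(1-\eta)u^{-1-\eta}$. On $[0,N+1]$ it is therefore at least $(1-\eta)(N+1)^{-\eta}\psi(u)$. Take $u=L^*$ and average with $y_t$ drawn from the forecast $s_t$. Under this law $L^*$ has mean one, and we obtain

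$$\mathbb E_Q\,\phi(L^*)\ge(1-\eta)(N+1)^{-\eta}K(Q).$$

The function $f=(1-1/N)f^*+s/N$ belongs to $\mathcal F$, and $L_f\ge cL^*$ with $c=1-1/N$. We have

$$\phi(cu)=\phi(u)-u^{-\eta}(c^{-\eta}-1)/\eta.$$

Jensen's inequality gives $\mathbb E_Q(L^*)^{-\eta}\le1$, and $(c^{-\eta}-1)/\eta\le c^{-1}-1\le2/N$. ∎

### C.2 A small set of bets

A *cell* is the set of distributions $Q$ with $w\sim\omega$ and

$$\mathbb E[a]=\rho',\qquad|\mathbb E[y_t]-S_t'|\le1/N,\qquad H(y_t\mid z,a)\ge h_t\qquad(t=0,1),$$

where $\rho',S_t',h_t\in\{0,1/N,\dots,1\}$. Cells are compact and convex, since conditional entropy is continuous and concave.

A *test* $T$ consists of a cell $\mathcal C$ and a linear functional

$$A(Q)=\mathbb E\big[(a-\mathbb I[z\in B])\,\gamma(w,\mathbf y)\big].$$

Here $\gamma$ takes values in $[-4,4]\cap\mathbb Z/N$. For each $w$, the section of $B$ is the intersection of $\Gamma^2$ with a half-plane. Half-planes cut out $O(N^4)$ subsets of $N^2$ points, so the set $\mathcal T$ of tests has size at most $N^{CW}$. Put

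$$\chi=\log(2eN|\mathcal T|)\le CW\ell,\qquad\beta_k=\frac{m_k^2+\chi+\chi/\eta_k}N .$$

Call $Q$ *plausible* if $\Psi_k(Q,f)\le\beta_k$ for both values of $k$ and all $f\in\mathcal F_k$. By Lemma 1 and $\eta_k\ell\le1/2$, a plausible $Q$ satisfies

$$NK_k(Q)\le(N\beta_k+2)(1+C\eta_k\ell)\le m_k^2+Cm_k\ell\sqrt W+CW\ell^2 .$$

Consequently,

$$\sqrt{NJ(Q)}\le\sqrt{\log M}+C\ell\sqrt W,\qquad\sqrt{NK_0(Q)}\le C\ell\sqrt W.\tag{6}$$

Let $v_T$ be the supremum of $A$ over the plausible distributions in $\mathcal C$, with $v_T=-\infty$ if there are none.

**Lemma 2.** *Every test has two revisions $f^{T,k}\in\mathcal F_k$ with the following property. If $Q\in\mathcal C$ and $\Psi_k(Q,f^{T,k})\le\beta_k$ for $k=0,1$, then $A(Q)<v_T+1/N$.*

*Proof.* The set $\mathcal B=\{Q\in\mathcal C:A(Q)\ge v_T+1/N\}$ is compact and convex. If it is empty, any revisions will do.

Otherwise, consider the continuous convex functions $\Psi_k^*(Q)=\max_{f\in\mathcal F_k}\Psi_k(Q,f)-\beta_k$. No element of $\mathcal B$ is plausible, so $\min_{\mathcal B}\max_k\Psi_k^*>0$. The minimax theorem gives weights $\theta_0,\theta_1\ge0$ with $\min_{\mathcal B}\sum_k\theta_k\Psi_k^*>0$.

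A second application, between $Q$ and the pair of revisions, gives one pair such that

$$\sum_k\theta_k\big(\Psi_k(Q,f^{T,k})-\beta_k\big)>0\quad\text{for all }Q\in\mathcal B.$$

A distribution that satisfies both inequalities of the lemma is therefore outside $\mathcal B$. ∎

### C.3 The learner

Consider the $MN$ *segments* $a_j^{\rho'}$, with $\rho'\in\{1/N,\dots,1\}$. For each test $T$, create the following bettors:

- one bettor using $f^{T,0}$, with initial capital $1/(2|\mathcal T|)$;
- for each segment $a$, one bettor using $f^{T,1}(z,a(x))$, with initial capital $1/(2|\mathcal T|MN)$.

The total capital is one. The training individuals are processed in order. In round $i$, the learner draws a forecast from a distribution $\mu_i(\cdot\mid x^{(i)})$ on $\Gamma^2$. It then reads the treatment and outcome, and multiplies each capital by its payoff.

To define $\mu_i$, let $\bar f(x,s)$ be the average of the revised forecasts, weighted by current capital. For every $x$, choose $\mu_i(\cdot\mid x)$ so that

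$$\sum_s\mu_i(s\mid x)\sum_tp_t\frac{\bar f_t(x,s)[y_t]}{s_t[y_t]}\le1+\frac1N\quad\text{for all }\mathbf y\in\{0,1\}^2.\tag{7}$$

Such a choice exists by the minimax theorem for finite games. Indeed, against a distribution of $\mathbf y$ with means $r_t$, take $s_t=\max\{1,\lceil Nr_t\rceil\}/(N+1)$. Then $r_t[y]/s_t[y]\le1+1/N$ for both values of $y$, so the expected payoff is at most $1+1/N$. The choice depends on $x$ through finitely many values and can be made measurably.

To forecast for a new individual, the trained model draws $i$ uniformly from $\{1,\dots,N\}$ and then draws $s$ from $\mu_i(\cdot\mid x)$. This construction does not use $\mathrm{CB}$, $\rho$, $S_t$ or $I_t$.

*Proof of Theorem 2.* Fix a population, the matrices and $\rho$. Let $j$ be a best candidate, $\rho'=\lceil N\rho\rceil/N$ and $a=a_j^{\rho'}$. This rounding changes its profit by at most $2/N$. Let $\bar Q$ be the distribution of $(z,a(x),\mathbf y)$ for a new individual, given the trained model.

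**The cell.** Let $\mathcal C$ be the cell with this $\rho'$, where $S_t'$ and $h_t$ are obtained by rounding down $S_t$ and $H(y_t\mid x)$. Data processing gives $\bar Q\in\mathcal C$. The binary entropy changes by at most $C\ell/N$ when its argument changes by $2/N$. Hence every $Q\in\mathcal C$ satisfies the hypotheses of Result 1(3) with $\delta=C\ell/N$.

**The bets.** By (7), the expected final capital is at most $e$. With probability at least $1-1/N$, the final capital is at most $eN$. In that case, the payoffs $L_1,\dots,L_N$ of every bettor using some $f^{T,k}$ satisfy

$$\sum_i\log L_i\le m_k^2+\chi.$$

Consider the $2|\mathcal T|$ bettors that use no segment or the fixed segment $a$. Let $\mathbb E_{i-1}$ denote expectation given the first $i-1$ rounds. For each of these bettors, $\prod_i\big(L_i^{-\eta_k}/\mathbb E_{i-1}L_i^{-\eta_k}\big)$ has mean one. With probability at least $1-1/N$, all these products are at most $e^\chi$. Using $-\log u\ge1-u$, we obtain on both events

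$$N\Psi_k(\bar Q,f^{T,k})=\sum_i\mathbb E_{i-1}\phi_k(L_i)\le\sum_i\log L_i+\frac\chi{\eta_k}\le N\beta_k .$$

By Lemma 2, with probability at least $1-2/N$,

$$A(\bar Q)<v_T+1/N\quad\text{for every test with cell }\mathcal C.\tag{8}$$

**The profit.** Write $\hat\pi(z)=\pi(w,s)$. For some threshold $|\tau|\le2$, the campaign is a mixture of the indicators of $\{\hat\pi>\tau\}$ and $\{\hat\pi\ge\tau\}$. Its rate differs from $\rho'$ by at most $1/N$. For one of these two sets $B$, we therefore have

$$\Pi(a)-\Pi(\hat a)\le\mathbb E_{\bar Q}\big[(a-\mathbb I_B)(\pi-\tau)\big]+2/N\le A(\bar Q)+3/N,$$

where $A$ uses $B$ and a rounding $\gamma$ of $\pi-\tau$. Although this test depends on the training set, (8) covers it. It remains to bound $v_T$.

Let $Q\in\mathcal C$ be plausible, and let $b$ attain the maximum in $G(Q)$. Since $\mathbb E_Q[b]=\mathbb E_Q[a]$,

$$\mathbb E_Q[(a-\mathbb I_B)(\pi-\tau)]=G(Q)+\mathbb E_Q[(b-\mathbb I_B)(\hat\pi-\tau)]+\mathbb E_Q\big[(b-\mathbb I_B)(\mathbb E_Q[\pi\mid z]-\hat\pi)\big].$$

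The second term is nonpositive by the choice of $B$. The third is at most $\sqrt{2K_0(Q)/q}$ by (4). Result 1 and (6) now give

$$v_T\le\Delta\!\left(\frac{\log M}N\right)+C\ell\sqrt{\frac W{qN}} .$$

The event on which (8) fails adds at most $8/N$ to the expected regret. ∎

## Appendix D. Proof for evaluation measures

We work under the assumptions of Theorem 4, and constants may depend on its fixed parameters. Write $\alpha=2a-1$. Two campaigns of rate $1/2$ satisfy

$$\Pi(a)-\Pi(a')=\sum_tg_t\,\mathbb E[(\alpha-\alpha')\xi_t].$$

A centered variable with $|X|\le C$ satisfies

$$\log\mathbb Ee^{hX}\le\tfrac12h^2e^{Ch}\,\mathbb EX^2\quad\text{for }h>0.\tag{9}$$

If $K=O(\varepsilon^2)$ and $V=O(1)$ are nonnegative, then

$$\inf_{h>0}\left(\frac Kh+\frac h2e^{Ch}V\right)\le\sqrt{2KV}+O(\varepsilon^{3/2}).\tag{10}$$

To see this, take $h=\sqrt{2K/(V+\varepsilon)}$, or let $h\to0$ if $K=0$.

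The Donsker–Varadhan inequality states that $h\mathbb E_PX\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^{hX}$. For bounded $X$ centered under $P'$, and a divergence of order at most $\varepsilon^2$, it follows that

$$\mathbb E_PX\le\sqrt{2\,\mathrm{KL}(P\|P')\,\mathbb E_{P'}X^2}+O(\varepsilon^{3/2}).\tag{11}$$

**Result 2.** *$\Delta(\varepsilon^2/2)=\varepsilon F(0)+o(\varepsilon)$.*

*Proof.* For a feasible $Q$, write $I(a;y_t\mid z)=\varepsilon^2d_t^2/2$ with $d_t\ge0$. Then $d$ is feasible for $F(0)$.

Apply (11) to $X_t=(\alpha-\mathbb E[\alpha\mid z])\xi_t$, where $P'$ makes $a$ and $y_t$ independent given $z$. Since $\mathbb E_{P'}X_t^2\le1$,

$$G(Q)\le\sum_tg_t\mathbb E_QX_t\le\varepsilon F(0)+O(\varepsilon^{3/2}).$$

Conversely, take $z$ constant, $\alpha$ a fair sign and $\mathbb E[\xi_t\mid\alpha]=\varepsilon d_t\alpha$. Then $G=\varepsilon\sum_tg_td_t$ and $I(a;y_t)=\frac12\varepsilon^2d_t^2(1+O(\varepsilon))$. This is feasible for small $\varepsilon$ when $d$ is a maximizer for $F(0)$ multiplied by any fixed factor in $(0,1)$. ∎

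*Proof of Theorem 4.* The first limit follows from (1) and Results 1(2) and 2. We prove the second.

**Upper bound.** Let $Z=\lambda_t\xi_t/p_t$, and let $\hat\jmath$ maximize the sample mean of $\alpha_j(x)Z$. Let $\alpha^*$ be a best candidate, and define

$$\bar\alpha(x)=\sum_jP(\hat\jmath=j)\,\alpha_j(x),\qquad v=\|\bar\alpha\|_2,\qquad\delta_t=\mathbb E[(\alpha^*-\bar\alpha)\xi_t].$$

The regret is $\sum_tg_t\delta_t$. Apply (11) with $x$ and $y_t$ independent under $P'$. Since $\|\alpha^*-\bar\alpha\|_2\le1+v$,

$$\delta_t\le\varepsilon(1+v)\kappa_t+O(\varepsilon^{3/2}).\tag{12}$$

Let $Y_j$ be the sample mean of $(\alpha_j-\bar\alpha)Z$ minus its expectation, and let $V_j=\mathbb E[(\alpha_j-\bar\alpha)^2Z^2]$. The definitions of $\hat\jmath$ and $\bar\alpha$ give $\mathbb EY_{\hat\jmath}\ge\sum_t\lambda_t\delta_t$.

By (9), each variable $\exp\big(N(hY_j-\frac12h^2e^{Ch}V_j)\big)$ has mean at most one. Summing over $j$ and applying Jensen's inequality yields

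$$h\,\mathbb EY_{\hat\jmath}\le R+\tfrac12h^2e^{Ch}\,\mathbb EV_{\hat\jmath}.$$

The quantity $\mathbb E[\xi_t^2\mid x]-1$ is a constant multiple of $S_t(x)-S_t$, whose mean absolute value is $O(\varepsilon)$ by Pinsker's inequality. Hence

$$\mathbb EV_{\hat\jmath}=\mathbb E[(1-\bar\alpha^2)Z^2]=(1-v^2)\sum_t\lambda_t^2/p_t+O(\varepsilon).$$

Combining these bounds with (10) and (12), the regret is at most $\varepsilon D(\lambda,v)+O(\varepsilon^{3/2})$, uniformly over families and populations, where

$$D(\lambda,v)=\sqrt{(1-v^2)\sum_t\lambda_t^2/p_t}+(1+v)\sum_t(g_t-\lambda_t)\kappa_t .$$

The square root is the maximum of $\sum_t\lambda_td_t$ over $d\ge0$ with $\sum_tp_td_t^2\le1-v^2$. Exchanging this maximum with the minimum over $\lambda_t\in[0,g_t]$ gives

$$\min_\lambda D(\lambda,v)=\max_d\sum_tg_t\min\{d_t,(1+v)\kappa_t\}=F(v).$$

The function $D$ is convex in $\lambda$ and concave in $v$. Therefore some $\lambda$ satisfies $\max_vD(\lambda,v)=\max_vF(v)$.

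**Lower bound.** Fix $v<1$, and let $d$ be a maximizer for $F(v)$ multiplied by a fixed factor in $(0,1)$. Let $\alpha_1$ be a fair sign. Given $\alpha_1$, let $\alpha_2,\dots,\alpha_M$ be independent signs of mean $-v\alpha_1$. Convert them to percentiles as in Appendix B, and choose the population with

$$\mathbb E[\xi_t\mid x]=\frac{\varepsilon d_t}{1+v}\,\alpha_1 .$$

It satisfies the information constraints for small $\varepsilon$. Every candidate other than the first has regret $\varepsilon\sum_tg_td_t$.

Condition on the values of $(\alpha_1,t,y)$ in the training set, which divide it into eight groups. Let $\hat\alpha(t,y)$ be the sample mean of $\alpha_1$ among individuals with treatment $t$ and outcome $y$. As $N\to\infty$, the group proportions converge to positive limits. By Bayes' rule, $\hat\alpha(t,y)\to\varepsilon d_t\xi_t/(1+v)$, with $\xi_t$ evaluated at $y$.

Suppose that another candidate has sample mean $-v\alpha_1+(1+v)\hat\alpha(t,y)$ in each group. Its mean among individuals with a given $(t,y)$ is then $\hat\alpha(t,y)$, so it has the same confusion counts as candidate 1. For each $(t,y)$, the two prescribed numbers of positive signs have an integer sum. They can thus be rounded to integers while preserving these counts.

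By Stirling's formula, a given candidate has the prescribed counts with conditional probability $e^{-N(\Omega+o(1))}$, where

$$\Omega=\mathbb E\,\mathrm{kl}\!\left(\frac{1-v\alpha_1+\varepsilon d_t\xi_t}2,\frac{1-v\alpha_1}2\right)=\frac{\varepsilon^2\sum_tp_td_t^2}{2(1-v^2)}+O(\varepsilon^3).$$

For small $\varepsilon$, we have $\Omega<R$. The other candidates are conditionally independent, so the number sharing the counts of candidate 1 tends to infinity in probability. Uniformly over evaluation measures, candidate 1 is therefore selected with probability tending to zero. Hence

$$\liminf_{N\to\infty}\mathcal E_{N,M}\ge\varepsilon\sum_tg_td_t.$$

Divide by $\varepsilon$, let $\varepsilon\to0$, let the fixed factor tend to one, and maximize over $v<1$. Since $F(1)=0$, this completes the proof. ∎
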